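\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\textbf{The sum-of-squares hierarchy on the sphere:\\ an elementary proof of quadratic convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fang and Fawzi proved that level $\ell$ of the sum-of-squares hierarchy on the unit sphere of $\RR^d$ has error $O(d^2/\ell^2)$, for scalar and matrix-valued forms of a fixed degree $2n$. We give a short proof of their theorem that uses no spherical harmonics, Toeplitz matrices or estimates on roots of orthogonal polynomials. We take an explicit Jackson kernel and compare its integral transform with the identity directly in the sup-norm, one great circle at a time. The resulting error bound is $20(nd/\ell)^2$ for $\ell\ge 7nd$. It is independent of the size of the matrices, is quadratic in the degree, and does not need the original hypothesis $n\le d$.
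\end{abstract}

\section{Introduction}

Let $p$ be a form (a homogeneous polynomial) in $d$ real variables. This paper is about the problem of computing
\[
p_{\max}=\max_{x\in S^{d-1}}p(x),\qquad S^{d-1}=\{x\in\RR^d:\|x\|=1\}.
\]
Its special cases include the stability number of a graph and the $2\to4$ norm of a matrix, so it is NP-hard. A standard way to bound $p_{\max}$ from above is to use the semidefinite relaxations of Parrilo and Lasserre \cite{Par00,Las01}. Our aim is to explain, as simply as we can, why these relaxations converge at a quadratic rate.

\subsection{Sum-of-squares hierarchy}

Call a polynomial \emph{$\ell$-sos on $S^{d-1}$} if it coincides on the sphere with a sum of squares of polynomials of degree at most $\ell$. The bound at level $\ell$ is
\[
p_\ell=\inf\{\gamma\in\RR:\gamma-p\text{ is $\ell$-sos on }S^{d-1}\}\ \ge\ p_{\max}.
\]
Reznick \cite{Rez95} and Doherty and Wehner \cite{DW12} bounded the relative error by $O(d/\ell)$. Fang and Fawzi \cite[Theorem 1]{FF21} improved this to $O(d^2/\ell^2)$. We prove their result in the following form, where $p_{\min}$ is the least value of $p$ on the sphere.

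\begin{theorem}\label{thm:scalar}
Let $p$ be a form of degree $2n\ge2$ in $d$ variables. For every $\ell\ge7nd$,
\[
0\le p_\ell-p_{\max}\le 20n^2(d/\ell)^2\,(p_{\max}-p_{\min}).
\]
\end{theorem}

\subsection{Matrix-valued polynomials}

The main theorem of Fang and Fawzi \cite[Theorem 2]{FF21} allows matrix coefficients. By a \emph{matrix form} we mean a form whose coefficients are real symmetric $m\times m$ matrices. Inequalities between matrices refer to the positive semidefinite order. A matrix-valued function is \emph{$\ell$-sos on $S^{d-1}$} if it coincides there with a finite sum $\sum_jU_j(x)U_j(x)^\sfT$, where the $U_j$ are $m\times m$ matrix polynomials of degree at most $\ell$.

\begin{theorem}\label{thm:main}
Let $F$ be a matrix form of degree $2n\ge2$ in $d$ variables, of any size, with $0\le F\le I$ on $S^{d-1}$. For every $\ell\ge7nd$, the polynomial $F+20n^2(d/\ell)^2I$ is $\ell$-sos on $S^{d-1}$.
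\end{theorem}

We make a few comments on this result.
\begin{itemize}
\item To get Theorem \ref{thm:scalar}, take $F=(p_{\max}\|x\|^{2n}-p)/(p_{\max}-p_{\min})$. The case $p_{\max}=p_{\min}$ is trivial.
\item The statement in \cite{FF21} assumes $n\le d$, and has unspecified functions of $n$ in place of $7n$ and $20n^2$. The proof there yields $2n$ and $\B_{2n}n^2$, with $\B_{2n}\le(2n)!\,(1+(2n)!)^n$ in general. Our error bound is thus much smaller for large $n$. Our threshold for $\ell$ is larger by a constant factor, as is our error bound for $n=1,2$.
\item By the duality proved in \cite{FF21}, the case $n=1$ gives the quadratic rate of Navascu\'es, Owari and Plenio \cite{NOP09} for the DPS hierarchy of separability tests.
\item For scalar polynomials a rate $O(\ell^{-4})$ has recently been announced \cite[Theorem 2.19]{BGH26}, with constants that depend on the polynomial and the dimension. It implies neither theorem above. Indeed, Zeiss and Berta \cite{ZB26} report that the exponent $2$ is optimal for the DPS hierarchy.
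\end{itemize}

\subsection{Overview of proof}

We use the polynomial kernel technique. A univariate polynomial $q$ of degree at most $\ell$ defines an averaging operator $K$ with kernel $q(\ip xy)^2$, which sends positive functions to $\ell$-sos functions. It is therefore enough to write $F+\eps I=KH$ with $H\ge0$. We do this using two observations.

First, suppose that we average a form $G$ over the two points at angle $\theta$ from $x$ on a great circle through $x$. The result is a polynomial of degree at most $n$ in $\sin^2\theta$, bounded by $\|G\|_\infty$. It must then lie within $2n^2\|G\|_\infty\sin^2\theta$ of $G(x)$, whatever the dimension. So $K$ is close to the identity in operator norm, and can be inverted, as soon as $\sin^2\theta$ has small mean under the kernel.

Second, for a power of $\sin k\theta/\sin\theta$ this mean is easy to estimate. We spend $d-2$ of the factors on turning the volume element $\sin^{d-2}\theta$ into a function of period $\pi/k$. What remains is a computation on the circle in which $d$ plays no role. It gives a mean of $O(1/k^2)$ with degree less than $dk$.

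The reduction to $F+\eps I=KH$ is taken from \cite{FF21}, and goes back to \cite{Rez95,DW12}. Blomenhofer and Laurent \cite{BL24} have developed it on the dual side, in terms of moments. Fang and Fawzi continue by diagonalizing $K$ in spherical harmonics. They bound the harmonic projections uniformly in $d$ using Reznick's estimates for iterated Laplacians. They then choose $q$ through an eigenvalue problem for a generalized Toeplitz matrix, which they analyze with a tangent-line inequality for Gegenbauer polynomials and a published bound on their largest roots. The two observations above replace all of these steps.

Our tools come from classical approximation theory. Powers of $\sin k\theta/\sin\theta$ are generalized Jackson kernels. They have long been used on the sphere, and they are combined with restriction to great circles in, for example, \cite[Lemma 4.1]{Wu26}. The scale $d/\ell$ for positive polynomial kernels goes back to Newman and Shapiro \cite{NS64}. Kernels of Jackson type have also been used for sums of squares on the cube \cite{LS23} and on the torus \cite{BR23}. Our contribution is to show that these tools give the whole of Theorem \ref{thm:main}, including its dependence on $d$, in a few lines each.

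\subsection*{Organization}

Section \ref{sec:bg} sets up notation and recalls two standard facts. Section \ref{sec:proof} proves Theorem \ref{thm:main}. Section \ref{sec:harm}, which is not needed for that proof, recovers the version of the theorem that \cite{FF21} states for all levels $\ell$.

\section{Background}\label{sec:bg}

If $d=1$ then $F$ is a constant positive semidefinite matrix on $S^0=\{\pm1\}$ and there is nothing to prove. We assume $d\ge2$ from now on. Matrices carry the spectral norm, and $\|G\|_\infty=\max_{x\in S^{d-1}}\|G(x)\|$.

\paragraph{Integral transforms}
Let $\sigma$ be the uniform probability measure on $S^{d-1}$. In polar coordinates about any $x\in S^{d-1}$,
\begin{equation}\label{eq:polar}
\int\phi(\ip xy)\,d\sigma(y)=c_d\int_0^\pi\phi(\cos\theta)\sin^{d-2}\theta\,d\theta,
\end{equation}
where $c_d>0$ depends only on $d$. We call $q\in\RR[t]$ \emph{normalized} if $\int q(\ip xy)^2d\sigma(y)=1$. For such a $q$ and a continuous matrix-valued function $H$ on the sphere, put
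\[
(KH)(x)=\int q(\ip xy)^2H(y)\,d\sigma(y),\qquad x\in S^{d-1}.
\]
The normalization says that $KI=I$.

\begin{lemma}\label{lem:sos}
If $\deg q\le\ell$ and $H\ge0$ on $S^{d-1}$, then $KH$ is $\ell$-sos on $S^{d-1}$.
\end{lemma}
\begin{proof}
Write $q(\ip xy)=\sum_{|\alpha|\le\ell}q_\alpha(y)x^\alpha$. The matrix with blocks $\int q_\alpha q_\beta H\,d\sigma$ is positive semidefinite, so it equals $RR^\sfT$ for a square matrix $R$ with $m\times m$ blocks $R_{\alpha j}$. Then $KH=\sum_jU_jU_j^\sfT$ with $U_j(x)=\sum_\alpha x^\alpha R_{\alpha j}$.
\end{proof}

\paragraph{Markov's inequality}
Every real univariate polynomial $P$ of degree at most $n$ satisfies
\begin{equation}\label{eq:markov}
\max_{[0,1]}|P'|\le2n^2\max_{[0,1]}|P|.
\end{equation}
This is \cite[Theorem 5.1.8]{BE95}, rescaled to $[0,1]$. It holds equally for symmetric matrix coefficients and the spectral norm, as one sees by applying it to $z^\sfT Pz$ for unit vectors $z$. We quote it only to get explicit constants. The same inequality with \emph{some} constant depending on $n$ is automatic, since differentiation is a linear map on a finite-dimensional space, and that is enough for the theorem as stated in \cite{FF21}.

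\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The argument depends on a normalized polynomial $q$ through a single number, which measures the spread of its kernel:
\[
\eta(q)=\int q(\ip xy)^2\,\bigl(1-\ip xy^2\bigr)\,d\sigma(y).
\]
By \eqref{eq:polar} it does not depend on $x\in S^{d-1}$. Let $V$ be the finite-dimensional space of $m\times m$ matrix forms of degree $2n$, regarded as functions on the sphere. It contains $I=\|x\|^{2n}I$.

\paragraph{The transform is close to the identity}
We begin with an estimate that holds for every normalized $q$.

\begin{proposition}\label{prop:close}
If $G\in V$, then $KG\in V$ and $\|KG-G\|_\infty\le2n^2\eta(q)\,\|G\|_\infty$.
\end{proposition}
\begin{proof}
Any two unit vectors $a$ and $x$ are exchanged by a reflection, and reflections preserve $\sigma$. Hence
\[
\int q(\ip xy)^2\ip ay^{2n}\,d\sigma(y)=\int q(\ip ay)^2\ip xy^{2n}\,d\sigma(y),
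\]
and the right-hand side is a form of degree $2n$ in $x$. By polarization, the powers $\ip a{\cdot}^{2n}$ span the scalar forms of degree $2n$. Working entry by entry, we get $KG\in V$.

Now let $x,y\in S^{d-1}$, and write $y=x\cos\theta+v\sin\theta$ with $v$ a unit vector orthogonal to $x$. Let $y^*=2\ip xyx-y=x\cos\theta-v\sin\theta$. The expression $G(\alpha x+\beta v)+G(\alpha x-\beta v)$ is a form of degree $2n$ in $(\alpha,\beta)$ that is even in $\beta$, so it is a form of degree $n$ in $(\alpha^2,\beta^2)$. Thus, for fixed $x$ and $v$ and all $\theta$,
\begin{equation}\label{eq:P}
\tfrac12\bigl(G(y)+G(y^*)\bigr)=P(\sin^2\theta),
\end{equation}
where $P$ is a matrix polynomial of degree at most $n$. This identity shows that $P(0)=G(x)$ and that $\|P\|\le\|G\|_\infty$ on $[0,1]$. By \eqref{eq:markov},
\[
\bigl\|\tfrac12\bigl(G(y)+G(y^*)\bigr)-G(x)\bigr\|\le2n^2\|G\|_\infty\bigl(1-\ip xy^2\bigr).
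\]
Integrate against the probability measure $q(\ip xy)^2d\sigma(y)$. This measure is invariant under $y\mapsto y^*$, which is an orthogonal map fixing $x$. So $G(y)$ and $G(y^*)$ both integrate to $(KG)(x)$, and the bound follows.
\end{proof}

\paragraph{An explicit kernel}
Next we exhibit a polynomial for which $\eta$ is small.

\begin{proposition}\label{prop:kernel}
For every $\ell\ge1$ there is a normalized $q$ of degree at most $\ell$ with $\eta(q)\le10(d/\ell)^2$.
\end{proposition}
\begin{proof}
Let $k=\lceil\ell/d\rceil$ and $r=\lceil d/2\rceil+1\le d$. The function
\[
u(\theta)=\frac{\sin k\theta}{\sin\theta}=\sum_{j=0}^{k-1}e^{i(k-1-2j)\theta}
\]
is a real polynomial of degree $k-1$ in $\cos\theta$, and $|u|\le k$. Let $q(\cos\theta)$ be the normalized positive multiple of $u(\theta)^r$. Then $\deg q\le d(k-1)\le\ell$.

Put $w(\theta)=|\sin k\theta|^{d-2}$ and $\nu=2r-(d-2)\in\{4,5\}$. On $[0,\pi]$ we have $u^{2r}\sin^{d-2}\theta=|u|^\nu w$. Using \eqref{eq:polar}, and then $|u\sin\theta|\le1$ and $|u|\le k$, we get
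\begin{equation}\label{eq:ratio}
\eta(q)=\frac{\int_0^\pi|u|^\nu w\,\sin^2\theta\,d\theta}{\int_0^\pi|u|^\nu w\,d\theta}\le k^{\nu-4}\,\frac{\int_0^\pi u^2w\,d\theta}{\int_0^\pi|u|^\nu w\,d\theta}.
\end{equation}
From here on we use only that $w$ is nonnegative, has period $\pi/k$, and has $W=\int_0^\pi w\,d\theta>0$.

For the numerator, expand $u^2=\sum_{|j|<k}(k-|j|)e^{2ij\theta}$. The substitution $\theta\mapsto\theta+\pi/k$ shows that $\int_0^\pi e^{2ij\theta}w\,d\theta$ equals $e^{2\pi ij/k}$ times itself, so it vanishes for $0<|j|<k$. Therefore
\[
\int_0^\pi u^2w\,d\theta=kW.
\]
In the denominator the integrand has period $\pi$, so we may integrate over $[-\pi/2,\pi/2]$. Keep only the interval $|\theta|\le\pi/(2k)$, which is one full period of $w$. There $|\sin k\theta|\ge2k|\theta|/\pi$ and $|\sin\theta|\le|\theta|$, so $|u|\ge2k/\pi$. Therefore
\[
\int_0^\pi|u|^\nu w\,d\theta\ge(2k/\pi)^\nu\,W/k.
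\]
Substituting in \eqref{eq:ratio} gives $\eta(q)\le(\pi/2)^\nu/k^2\le10/k^2\le10(d/\ell)^2$.
\end{proof}

\paragraph{The certificate}
It remains to invert $K$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\eps=20n^2(d/\ell)^2$. Since $\ell\ge7nd$, we have $\eps<1/2$. With $q$ from Proposition \ref{prop:kernel}, Proposition \ref{prop:close} gives $\|KG\|_\infty\ge(1-\eps)\|G\|_\infty$ for all $G\in V$. So $K:V\to V$ is injective, hence bijective. Choose $G\in V$ with $KG=F-\frac12I$. As $\|F-\frac12I\|_\infty\le\frac12$,
\[
\|G\|_\infty\le\frac1{2(1-\eps)}\le\frac12+\eps.
\]
Thus $H=G+(\frac12+\eps)I$ is positive semidefinite on the sphere, and $F+\eps I=KH$ is $\ell$-sos by Lemma \ref{lem:sos}.
\end{proof}

\section{Relation to the bound for all levels}\label{sec:harm}

Fang and Fawzi also give a version of their theorem whose statement involves spherical harmonics \cite[Theorem 6]{FF21}. For completeness we derive it from Section \ref{sec:proof}.

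We use the following textbook facts \cite[Chapter 1]{DX13}. On the sphere, the space of scalar forms of degree $2n$ is the direct sum of the spaces $\mathcal H_{2j}$ of spherical harmonics of degree $2j$, for $0\le j\le n$. On $\mathcal H_{2j}$ the transform $K$ acts as a scalar $\lambda_{2j}$, and the Laplace--Beltrami operator $\Delta$ acts as $-2j(2j+d-2)$.

Let $\rho_{2n}(d,\ell)$ be the minimum of $\sum_{j=1}^n|\lambda_{2j}^{-1}-1|$ over normalized $q$ of degree at most $\ell$. Let $\B_{2n}$ be the supremum, over $d$ and $j$, of the operator norm for $\|\cdot\|_\infty$ of the projection from forms of degree $2n$ onto $\mathcal H_{2j}$.

\begin{theorem}
With this notation:
\begin{itemize}
\item[(i)] $\rho_{2n}(d,\ell)\le40n^3(d/\ell)^2$ for $\ell\ge7nd$.
\item[(ii)] $\B_{2n}\le(4n^2)^n$.
\item[(iii)] For $F$ as in Theorem \ref{thm:main} and any $\ell$ with $\rho_{2n}(d,\ell)<\infty$, the polynomial $F+\frac12\B_{2n}\rho_{2n}(d,\ell)I$ is $\ell$-sos on $S^{d-1}$.
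\end{itemize}
\end{theorem}
\begin{proof}
(i) Take $q$ and $\eps<1/2$ as in the proof of Theorem \ref{thm:main}. Proposition \ref{prop:close}, applied to a nonzero element of $\mathcal H_{2j}$, gives $|\lambda_{2j}-1|\le\eps$. Hence $|\lambda_{2j}^{-1}-1|\le2\eps$.

(ii) By \eqref{eq:P}, the second derivative of a form $G$ at $x$ along a great circle is $2P'(0)$, which is at most $4n^2\|G\|_\infty$ in absolute value. Since $\Delta G(x)$ is a sum of $d-1$ such derivatives, $L=-\Delta/(d-1)$ has norm at most $4n^2$ on forms of degree $2n$. Its eigenvalues $\mu_j=2j(2j+d-2)/(d-1)$ lie in $[0,4n^2]$ and are at least $2$ apart. The projection onto $\mathcal H_{2j}$ is $\prod_{i\ne j}(L-\mu_i)/(\mu_j-\mu_i)$, a product of $n$ factors of norm at most $4n^2$.

(iii) This step is the same as in \cite{FF21}. Take an optimal $q$ and put $\delta=\frac12\B_{2n}\rho_{2n}(d,\ell)$. For $j\ge1$, the harmonic component $F_{2j}$ of $F$ is also that of $F-\frac12I$. Considering the scalar forms $z^\sfT(F-\frac12I)z$ with $\|z\|=1$, we get $\|F_{2j}\|_\infty\le\frac12\B_{2n}$. Hence $K^{-1}F-F=\sum_{j=1}^n(\lambda_{2j}^{-1}-1)F_{2j}$ has norm at most $\delta$. Now apply Lemma \ref{lem:sos} to $H=K^{-1}F+\delta I\ge0$.
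\end{proof}

\section{Conclusions}

The rate $(d/\ell)^2$ follows from two estimates in one variable. The degree of the form enters only through Markov's inequality, which contributes the factor $n^2$. The dimension enters only through the power to which $\sin k\theta/\sin\theta$ must be raised to absorb the volume element, and this contributes the factor $d^2$. The size of the matrices enters neither estimate.

\begin{thebibliography}{BGH{$^+$}26}

\bibitem[BE95]{BE95}
P.~Borwein and T.~Erd\'elyi.
\newblock {\em Polynomials and Polynomial Inequalities}.
\newblock Springer, 1995.

\bibitem[BGH{$^+$}26]{BGH26}
A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas, and J.~Vera.
\newblock Optimal degree bounds for sum-of-squares representations.
\newblock arXiv:2610.24638, 2026.

\bibitem[BL24]{BL24}
A.~Taveira Blomenhofer and M.~Laurent.
\newblock Moment-sos and spectral hierarchies for polynomial optimization on the sphere and quantum de Finetti theorems.
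\newblock arXiv:2412.13191, 2024.

\bibitem[BR23]{BR23}
F.~Bach and A.~Rudi.
\newblock Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials.
\newblock {\em SIAM Journal on Optimization}, 33(3), 2023. arXiv:2211.04889.

\bibitem[DW12]{DW12}
A.~C. Doherty and S.~Wehner.
\newblock Convergence of SDP hierarchies for polynomial optimization on the hypersphere.
\newblock arXiv:1210.5048, 2012.

\bibitem[DX13]{DX13}
F.~Dai and Y.~Xu.
\newblock {\em Approximation Theory and Harmonic Analysis on Spheres and Balls}.
\newblock Springer, 2013.

\bibitem[FF21]{FF21}
K.~Fang and H.~Fawzi.
\newblock The sum-of-squares hierarchy on the sphere, and applications in quantum information theory.
\newblock {\em Mathematical Programming}, 190:331--360, 2021. Theorem numbers refer to arXiv:1908.05155.

\bibitem[Las01]{Las01}
J.~B. Lasserre.
\newblock Global optimization with polynomials and the problem of moments.
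\newblock {\em SIAM Journal on Optimization}, 11(3):796--817, 2001.

\bibitem[LS23]{LS23}
M.~Laurent and L.~Slot.
\newblock An effective version of Schm\"udgen's Positivstellensatz for the hypercube.
\newblock {\em Optimization Letters}, 17, 2023. arXiv:2109.09528.

\bibitem[NOP09]{NOP09}
M.~Navascu\'es, M.~Owari, and M.~B. Plenio.
\newblock Power of symmetric extensions for entanglement detection.
\newblock {\em Physical Review A}, 80:052306, 2009.

\bibitem[NS64]{NS64}
D.~J. Newman and H.~S. Shapiro.
\newblock Jackson's theorem in higher dimensions.
\newblock In {\em On Approximation Theory (Oberwolfach, 1963)}, pages 208--219. Birkh\"auser, 1964.

\bibitem[Par00]{Par00}
P.~A. Parrilo.
\newblock {\em Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization}.
\newblock PhD thesis, California Institute of Technology, 2000.

\bibitem[Rez95]{Rez95}
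B.~Reznick.
\newblock Uniform denominators in Hilbert's seventeenth problem.
\newblock {\em Mathematische Zeitschrift}, 220(1):75--97, 1995.

\bibitem[Wu26]{Wu26}
H.-N. Wu.
\newblock Positivity loss in bandlimited spectral reproduction on spheres.
\newblock arXiv:2609.02695, 2026.

\bibitem[ZB26]{ZB26}
J.~A. Zeiss and M.~Berta.
\newblock The power of PPT in quantum de Finetti theorems.
\newblock arXiv:2612.25029, 2026.

\end{thebibliography}

\end{document}
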